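# Excitability thresholds of neuro-glial mass networks under astrocyte deficiency: worst cases and optimal wiring-independent bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Garnier, Vidal and Benali described how glial feedback moves the excitability threshold of one neuro-glial column, and left networks for future work. We treat networks of any size made of identical columns, with excitatory coupling and a common constant input.

First, we let astrocytic reuptake fail in any columns, at any times and to any degree. We identify the input below which no such deficiency makes the resting network fire, and above which some deficiency does. The result holds for symmetric coupling, sufficiently slow concentrations and a glutamate gain ratio of at least 1.87. It is sharp up to a GABA term smaller than $0.5\,\mathrm{s}^{-1}$.

Second, we determine exactly what the threshold of a network before a change of its columns implies about the threshold afterwards, when the wiring is unknown. The answer is a one-dimensional max–min formula, valid for general units with additive excitatory coupling.

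Third, for uniform frozen feedback, we bound the largest gain ratio that allows the threshold to recover. Among networks with a nonnegative baseline threshold, the isolated column is the best case. For each nonnegative baseline threshold up to half that of the isolated column, the worst and the best networks both have two columns.

**Keywords:** Neuro-glial interactions, Neural mass networks, Saddle-node bifurcation, Glutamate reuptake, Network resilience, Neuronal hyperexcitability

**AMS classification:** 34C23, 34D20, 34H05, 37N25, 92C20.

## 1 Introduction

Astrocytes clear glutamate and GABA from the extracellular space. When their transporters fail, glutamate accumulates and excites both pyramidal cells and interneurons. Whether the tissue becomes hyperexcitable depends on the competition between these two effects. Cortical columns also excite one another, so the outcome in one column depends on the others.

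Garnier, Vidal and Benali [1] studied this competition in a model that couples a neural mass of Jansen–Rit type [2, 3] to the neurotransmitter kinetics of [4]. They treated the glial feedback as a parameter and followed the saddle-node at which the resting state disappears. The ratio $\rho=m_{\rm Glup}/m_{\rm Glui}$ of the glutamate gains on pyramidal cells and interneurons then separates three responses: reduced activity, transient hyperexcitability and permanent hyperexcitability. They proposed two coupled columns as a first step towards networks. Two coupled Jansen–Rit columns without glia have since been studied by bifurcation analysis [5], and large neuro-glial networks by simulation [6].

A network theory meets two difficulties. A deficiency may reach different columns at different times, and the wiring is seldom known. For general networks, Gao, Barzel and Barabási [7] approximate the tipping point using one effective coupling strength. Other authors estimate or bound it through cores and eigenvalues of the graph [8, 9], and Il'yasov [10] characterizes the saddle-node of a given system by a nonlinear Collatz–Wielandt formula. These results take the connectivity as data.

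In this article we address both difficulties, for identical columns with excitatory coupling and a common constant input.

* **All deficiencies at once (Theorem 3.1).** Safety of the closed-loop network against every time-dependent deficiency reduces to one static threshold, up to a small GABA term. The concentrations are assumed slow. Safety below the threshold requires symmetric coupling, and firing above it requires $\rho\ge1.87$.
* **All wirings at once (Theorem 4.1).** We characterize, up to closure, the pairs of thresholds that a network can have before and after a uniform change of its columns. This gives the optimal prediction of the deficient threshold from the healthy one. To our knowledge, the characterization is also new for general cooperative networks.
* **Two columns are extremal (Theorem 5.2).** Take the frozen setting of [1], with the same glutamate level in all columns and a baseline threshold between $0$ and $45\,\mathrm{s}^{-1}$. Every network is then at least as resilient as the reciprocally coupled pair with the same baseline threshold, and at most as resilient as the corresponding one-way pair.

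Section 2 presents the network and gives its threshold a dynamical meaning. Sections 3, 4 and 5 prove the three results in turn. Section 6 discusses their interpretation and limits.

## 2 Neuro-glial mass network: coupling of mesoscopic models

### 2.1 The model

We use the parameter values of Tables 1 and 2 of [1], leaving $\rho>0$ free. In the notation of that paper, we measure time in units of $1/a$, potentials in units of $1/r$ and firing rates in units of $2e_0$. An input of $1\,\mathrm{s}^{-1}$ then corresponds to $p=0.0182$.

A *network* is an $N\times N$ matrix $K$ with nonnegative entries, for any $N\ge1$. Column $i$ receives the input $p+\sum_jK_{ij}\varphi_j$, where $\varphi_j$ is the pyramidal firing rate of column $j$. With $\sigma(u)=1/(1+e^{-u})$ and $\partial=d/dt$, the neural compartment reads

$$
\begin{aligned}
(1+\partial)^2x_i&=\varphi_i:=\sigma\big((Kx)_i+\alpha x_i+e_i-j_i-\theta+\rho m v_i-w_i\big),\\
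(1+\partial)^2e_i&=p+E(x_i),\\
(1+\beta\partial)^2j_i&=J(x_i,v_i).
\end{aligned}\tag{1}
$$

Here $\alpha=3.64$, $\beta=2$, $\theta=3.36$, $m=0.56$, and

$$
E(x)=9.828\,\sigma(12.285x-\theta),\qquad I(x,v)=\sigma(3.07125x+mv-\theta),\qquad J=41.58\,I.
$$

The function $I$ is the interneuron firing rate. The extracellular concentrations $g_i$ of glutamate and $\gamma_i$ of GABA obey

$$
\begin{aligned}
g_i'&=\varepsilon\big(\kappa\,\mathcal H\varphi_i-V_i(t)S(g_i)\big),\\
\gamma_i'&=\varepsilon\Big(\kappa\,\mathcal HI(x_i,v_i)-\frac{5\gamma_i}{24+\gamma_i}-\frac{U_i(t)\gamma_i}{8+\gamma_i}\Big).
\end{aligned}\tag{2}
$$

Here $\kappa=268/33$, $S(g)=\sigma(0.9(g-6))$, and $\mathcal H=(1+\partial/0.9)^{-1}(1+\partial/0.33)^{-1}$ is the release filter. The glial feedback is

$$
v_i=\Psi(g_i):=\sigma(0.15(g_i-30)),\qquad w_i=0.56\,\sigma(0.12(\gamma_i-25)).
$$

The parameter $\varepsilon$ sets the speed of the concentrations and equals $0.01$ in [1]. We omit the concentrations inside astrocytes, which do not feed back.

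A *history* is a family of measurable reuptake capacities

$$
V_i(t)\in[V_-,V_+]=[0.5,5],\qquad U_i(t)\in[0,2].
$$

The upper values describe healthy astrocytes. At the lower values, only neuronal reuptake remains.

Each second-order filter is a cascade of two first-order filters. Their variables start in the range of the corresponding input, and hence stay there. We also take $\gamma_i(0)\ge0$, which is preserved.

Put $y_i=x_i+x_i'$ and $\bar x=1/4$. The network is *quiescent* when $\varphi_i,x_i,y_i\le\bar x$ for all $i$, and it *fires* otherwise. Since $x_i$ and $y_i$ are filtered versions of $\varphi_i$, quiescence can end only if some firing rate exceeds a quarter of its maximum. This is about twice the rate at the saddle-node of an isolated column.

Let $w_-$ and $w_+$ be the values of $w$ at $\gamma=0$ and $\gamma=2.5$. Always $w_i\ge w_-$. The healthy GABA reuptake at $\gamma=2.5$ exceeds $0.947$, whereas $\kappa I(\bar x,1)<0.942$. Hence

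$$
\text{under quiescence and healthy GABA reuptake, eventually } w_i\le w_+.\tag{3}
$$

The difference $w_+-w_-<0.009$ corresponds to an input of less than $0.5\,\mathrm{s}^{-1}$.

### 2.2 Properties of one column

Let $L=\sigma^{-1}$. On $(0,\bar x]\times[0,1]$, define

$$
f(x,v)=\theta+L(x)-\alpha x-E(x)+J(x,v)-\rho mv.
$$

For frozen $(v,w)$, the quiescent equilibria of (1) are the solutions of

$$
f(x_i,v_i)+w_i=p+(Kx)_i.
$$

**Lemma 2.1.**

1. $f$ is strictly concave in $x$ and strictly convex in $v$, and $f_v$ increases with $x$.
2. $L'(x)+E'(x)>\beta J_x(x,v)$.
3. Let $v_h=\Psi(6)$. Then $f_x(0.11,v_h)<0$. If $\rho\ge1.87$, then also $f_v(0.11,v_h)<0$.

*Proof.* The arguments of $\sigma$ in $E$ and $I$ are negative. This gives the assertions on $v$, and $E''>0$. Moreover $J_{xx}\le392.3\max\sigma''<38$.

For $x\le0.15$ we have $-L''=x^{-2}-(1-x)^{-2}>43$. For $0.15\le x\le0.25$ we have $L''<0$ and $E''>52$. It suffices to check the last bound at the endpoints, because $\sigma''$ is unimodal on the negative axis. Thus $f_{xx}=L''-E''+J_{xx}<0$.

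For item 2, note that $L'$ decreases, $E'$ increases, and $J_x$ increases in both variables. Evaluation at endpoints gives:

| interval | $(0,.07]$ | $[.07,.10]$ | $[.10,.13]$ | $[.13,.16]$ | $[.16,.20]$ | $[.20,.25]$ |
|---|---|---|---|---|---|---|
| $L'\ge$ | 15.3 | 11.1 | 8.8 | 7.4 | 6.2 | 5.3 |
| $E'\ge$ | 3.9 | 8.4 | 11.4 | 15.0 | 19.2 | 24.7 |
| $2J_x\le$ | 16.7 | 18.1 | 19.5 | 21.1 | 23.3 | 26.2 |

Finally, at $(0.11,v_h)$ we have $f_x\approx-0.29$ and $f_v/m+\rho\approx1.866$. ∎

### 2.3 The excitability threshold of a network

A *characteristic* is a continuous function $F:(0,\bar x]\to\mathbb R$ with $F(0^+)=-\infty$. It gives the input needed to hold a column at rate $x$. Its *threshold* on the network $K$ is

$$
P_K[F]=\max_{x\in(0,\bar x]^N}\ \min_i\big(F(x_i)-(Kx)_i\big).\tag{4}
$$

This is a Collatz–Wielandt expression of the kind used in [10].

Call $x$ a *supersolution* at level $p$ if $F(x_i)\ge p+(Kx)_i$ for all $i$. The supersolutions form a compact set that is closed under componentwise minima. If this set is nonempty, it has a least element. That element satisfies every inequality with equality, since otherwise a coordinate could be lowered. So $P_K[F]$ is the largest input at which a quiescent equilibrium exists.

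We shall use the running maximum

$$
\widehat F(y)=\max\{F(x):0<x\le\min(y,\bar x)\}.
$$

Lowering a coordinate lowers $Kx$, so $P_K[\widehat F]=P_K[F]$.

Two examples will matter. The *reciprocal pair* with weight $k$ has threshold

$$
R_k[F]=\max_x\,(F(x)-kx),\tag{5}
$$

as one sees by considering the smaller coordinate. The *one-way pair* has a single nonzero weight $K_{21}=c$. For $p\le\max F$, its threshold is at least $p$ exactly when

$$
p+c\min\{x:F(x)\ge p\}\le\max F.\tag{6}
$$

System (1) contains an inhibitory loop, so the usual comparison principle for cooperative systems does not apply. The next two propositions connect (4) with the dynamics. Put $\varphi_{\min}=\sigma(p-\theta-41.58-0.56)$. Then $\varphi_i\ge\varphi_{\min}$, and hence $x_i,y_i\ge\varphi_{\min}/2$ for $t\ge2$.

**Proposition 2.2.** Let $K$, $\varepsilon\ge0$ and the history be arbitrary. Suppose the network is quiescent on an interval of length $T$ in $[2,\infty)$, and let $\langle\cdot\rangle$ denote the mean over that interval. Then

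$$
p+(K\langle x\rangle)_i\le\langle f(x_i,v_i)+w_i\rangle+C/T,
$$

where $C$ depends only on $p$.

*Proof.* Drop the index $i$. We have $x'=y-x$ and $y'=\varphi-y$, and $L$ is concave on $(0,\bar x]$. Therefore

$$
L(\varphi)-L(y)\le\partial L(y),\qquad L(y)-L(x)\le\partial L(x).
$$

Also $e=p+E-\partial(2e+e')$ and $j=J-\partial(2\beta j+\beta^2j')$. Substituting these into the expression for $L(\varphi)$ given by (1), we obtain

$$
p+(Kx)_i-f(x,v)-w\le\partial\big[L(x)+L(y)+2e+e'-2\beta j-\beta^2j'\big].
$$

The bracket is bounded in terms of $p$. Integration gives the result. ∎

**Proposition 2.3.** Let $K$ be symmetric and let $(v,w)$ be frozen. Suppose $X\in(0,\bar x]^N$ satisfies

$$
f(X_i,v_i)+w_i>p+(KX)_i\quad\text{for all }i.
$$

Then (1) has exactly one equilibrium with $x\le X$. It satisfies $x_i<X_i$ for all $i$, depends smoothly on $(v,w)$, and is exponentially stable.

*Proof.* The least supersolution is such an equilibrium. For any such equilibrium $x$, put $M=\operatorname{diag}(f_x(x_i,v_i))-K$. Concavity gives $M(X-x)>0$ componentwise. The off-diagonal entries of $M$ are nonpositive. Hence $X-x>0$ and $M$ is a nonsingular M-matrix [11, Chapter 6]. In particular $M^{-1}\ge0$ and, by symmetry, $M$ is positive definite.

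If $\tilde x\le X$ is another equilibrium, concavity gives $M(\tilde x-x)\ge0$, so $\tilde x\ge x$. Exchanging the roles gives uniqueness. The implicit function theorem gives smoothness.

Suppose the linearization has an eigenvalue $s=\mu+\mathrm i\omega$ with $\mu\ge0$. Then some $\zeta\ne0$ satisfies $Q_i(s)\zeta_i=(K\zeta)_i$, where

$$
Q_i(s)=L'(x_i)(1+s)^2-\alpha-\frac{E'(x_i)}{(1+s)^2}+\frac{J_x(x_i,v_i)}{(1+\beta s)^2}.
$$

Thus $\sum_i|\zeta_i|^2Q_i(s)=\zeta^*K\zeta$ is real. We have $\operatorname{Im}Q_i(s)=2\omega D_i(s)$, with

$$
D_i(s)=L'(1+\mu)+E'\frac{1+\mu}{|1+s|^4}-\beta J_x\frac{1+\beta\mu}{|1+\beta s|^4},
$$

the derivatives being evaluated at $(x_i,v_i)$. The number $\tau=(1+\beta\mu)/(1+\mu)$ lies in $[1,\beta]$, so $|1+\beta s|\ge\tau|1+s|$. By Lemma 2.1,

$$
D_i(s)\ge\frac{1+\mu}{|1+s|^4}\,(L'+E'-\beta J_x)>0.
$$

Hence $\omega=0$. On the real axis $Q_i'=2D_i>0$, and $Q_i(0)=f_x(x_i,v_i)$. This gives

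$$
0=\sum_i|\zeta_i|^2Q_i(\mu)-\zeta^*K\zeta\ge\zeta^*M\zeta>0,
$$

a contradiction. ∎

The use of the sign of $\operatorname{Im}Q_i$ is borrowed from the theory of negative imaginary systems [12].

Write $P_K(v)=P_K[f(\cdot,v)]$, and freeze the feedback at the same $(v,w)$ in all columns. If $p>P_K(v)+w$, Proposition 2.2 and Jensen's inequality show that every solution fires at arbitrarily large times. If $p<P_K(v)+w$ and $K$ is symmetric, there is a stable resting state. For an isolated column, $P_K(v)+w$ is the saddle-node value denoted $p_{\rm SNIC}$ in [1].

## 3 Arbitrary glial deficiencies

We now close the loop. A column held at rate $x$ with glutamate capacity $V$ approaches the feedback level

$$
\nu_V(x)=\begin{cases}\Psi\big(S^{-1}(\kappa x/V)\big),&\kappa x<V,\\ 1,&\kappa x\ge V.\end{cases}
$$

This function is continuous and nondecreasing in $x$. Put $\nu=\nu_{V_-}$ and define two characteristics:

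$$
F_H(x)=f(x,\nu_{V_+}(x))+w_H(x),\qquad F_*(x)=\min_{0\le v\le\nu(x)}f(x,v).\tag{7}
$$

Here $w_H(x)$ is the equilibrium GABA feedback of a healthy column at rate $x$.

We call $P_K[F_H]$ the *healthy threshold*. For $p\le P_K[F_H]$, the least supersolution for $F_H$ determines an equilibrium of (1)–(2) with healthy capacities, the *healthy resting state*. The function $F_*$ records the most harmful glutamate level that a column can sustain by its own release.

**Theorem 3.1.**

1. Let $K$ be symmetric and $p<P_K[F_*]+w_-$. Then the healthy resting state exists. It has a neighbourhood such that, for all sufficiently small $\varepsilon>0$, every solution starting there remains quiescent for all $t\ge0$, under every history.
2. Let $K$ be arbitrary, $\rho\ge1.87$ and $p>P_K[F_*]+w_+$. For all sufficiently small $\varepsilon>0$ and every initial condition, some history makes the network fire. This history keeps GABA reuptake healthy and switches each $V_i$ finitely many times between $V_-$ and $V_+$.

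The bound on $\varepsilon$ may depend on $K$, $p$ and $\rho$.

*Proof of item 1.* Let $X$ attain $P_K[F_*]$. Consider the compact box

$$
\mathcal B=\{(v,w):0\le v_i\le\nu(X_i),\ w_-\le w_i\le0.56\}.
$$

Proposition 2.3 applies with this $X$ throughout $\mathcal B$. Let $u$ collect the neural and release-filter variables, and let $u^*(v,w)$ be the resulting equilibrium. Its Jacobian $A(v,w)$ is stable, since the release filters are stable and do not act on the frozen system (1).

We have $F_H\ge F_*+w_-$, so $X$ is a supersolution for $F_H$. Hence the healthy resting state exists and has $x\le X$. It satisfies $v_i<\nu(X_i)$, $w_i>w_-$ and $u=u^*(v,w)$.

We use the standard Lyapunov argument for slowly varying systems [13, Section 9.6]. Let $B(v,w)$ solve $A^{\mathsf T}B+BA=-\mathrm{Id}$, and put $W=(u-u^*)^{\mathsf T}B(u-u^*)$. All fluxes in (2) are bounded, so $|(v',w')|\le C\varepsilon$ for every history. While $(v,w)\in\mathcal B$ and $|u-u^*|\le1$,

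$$
W'\le-|u-u^*|^2+C|u-u^*|^3+C\varepsilon|u-u^*|.
$$

By compactness, for small $\delta>0$ the condition $W\le\delta$ implies that $\varphi_i$, $x_i$, $y_i$ and $\mathcal H\varphi_i$ are all smaller than $X_i$. For $\delta$ small, and then $\varepsilon$ small, $W$ cannot cross the level $\delta$ upwards while $(v,w)\in\mathcal B$.

The solution could leave $\mathcal B$ only through a face $v_i=\nu(X_i)<1$. On that face $V_-S(g_i)=\kappa X_i$, so

$$
g_i'\le\varepsilon\kappa(\mathcal H\varphi_i-X_i)<0.
$$

Thus $\{W\le\delta,\ (v,w)\in\mathcal B\}$ is forward invariant for every history. It consists of quiescent states and contains a neighbourhood of the healthy resting state.

*Proof of item 2.* Put $F=\widehat{F_*}$, $P=P_K[F]$ and $\eta=(p-w_+-P)/7>0$. We steer the glutamate levels so that the mean firing rates must climb a finite ladder ending at $\bar x$.

*Step 1: target intervals.* For $z\in(0,\bar x]$, convexity shows that

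$$
\mathcal I(z)=\{v\in[0,1]:f(z,v)\le F(z)+\eta\}
$$

is an interval $[v^-(z),v^+(z)]$. We claim that

$$
v^-(z)<\nu(z),\qquad v^+(z)\ge v_h.\tag{8}
$$

The interval contains a relative neighbourhood of the minimizer in (7), and $\nu(z)>0$. This proves the first inequality.

If $f_v(z,v_h)\le0$, the minimum of $f(z,\cdot)$ on $[0,1]$ is attained in $[v_h,1]$, and the second inequality follows. Otherwise Lemma 2.1 provides $z_1\in[0.11,z)$ with $f_v(z_1,v_h)=0$. Then

$$
f(z,v_h)\le f(z_1,v_h)=\min_vf(z_1,v)\le F_*(z_1)\le F(z),
$$

so $v_h\in\mathcal I(z)$. This proves (8).

*Step 2: the ladder.* Choose $0<z_{\min}<\min(\bar x,\varphi_{\min}/2)$ with $F(z_{\min})\le P$. Divide $[z_{\min},\bar x]$ into equal steps of length $\delta$. Take $\delta$ so small that $F$ and all the functions $f(\cdot,v)$ vary by at most $\eta$ on any subinterval of length $\delta$.

Start from $z^0=(z_{\min},\dots,z_{\min})$. By (4), some coordinate of $z^n$ satisfies $F(z^n_i)\le P+(Kz^n)_i$. Raise that coordinate by $\delta$ to obtain $z^{n+1}$, and stop when a coordinate reaches $\bar x$. Since $K\ge0$, induction gives

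$$
F(z^n_i)\le P+\eta+(Kz^n)_i\quad\text{for all }i,n.\tag{9}
$$

*Step 3: a barrier for the mean rates.* We construct the history for as long as the network is quiescent, and show that quiescence cannot last until the end of the construction.

Let $\tilde x(t)$ be the mean of $x$ over $[t-T,t]$. Take $T$ large and then $\varepsilon T$ small. After an initial wait with healthy capacities, (3), Proposition 2.2 and Jensen's inequality give

$$
P+6\eta+(K\tilde x(t))_i\le f(\tilde x_i(t),v_i(t)).\tag{10}
$$

Here we used that $v_i$ varies by $O(\varepsilon T)$ over the window and that $f_v$ is bounded.

Put $d^n_i(t)=f(z^n_i,v_i(t))-F(z^n_i)$. At any time when $\tilde x\ge z^n$, comparison of (9) with (10) shows that

$$
d^n_i\le4\eta\ \Rightarrow\ \tilde x_i>z^n_i,
\qquad
d^n_i\le2\eta\ \Rightarrow\ \tilde x_i>z^n_i+\delta.\tag{11}
$$

*Step 4: the history.* During stage $n$, divide time into windows of length $T$. On each window, set $V_i=V_-$ if $v_i<v^-(z_i^n)$ at its start, and $V_i=V_+$ otherwise. The increment of $g_i$ over the window is

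$$
\varepsilon T\big(\kappa\tilde x_i-V_iS(g_i)+O(1/T)+O(\varepsilon T)\big),
$$

where $g_i$ is evaluated at the start and $\tilde x_i$ at the end.

Suppose $\tilde x\ge z^n$. If $v_i<v^-(z_i^n)$, then $\kappa\tilde x_i-V_-S(g_i)$ has a positive lower bound by (8). If $v_i>v^+(z_i^n)$, then $g_i>6$, and $\kappa\tilde x_i-V_+S(g_i)\le\kappa/4-5/2<0$. The ladder is finite, so one choice of large $T$ and small $\varepsilon T$ preserves these signs at every stage.

Thus, whenever $v_i$ starts a window outside $\mathcal I(z_i^n)$, the concentration $g_i$ moves towards the target by a definite amount. On every window, $v_i$ moves by $O(\varepsilon T)$. As long as $\tilde x\ge z^n$, it follows that:

* $v_i$ stays within $O(\varepsilon T)$ of the convex hull of $\mathcal I(z_i^n)$ and its own value at the start of the stage;
* after finitely many windows, $v_i$ stays within $O(\varepsilon T)$ of $\mathcal I(z_i^n)$.

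Suppose stage $n$ begins with $\tilde x_i>z_i^n$ and $d_i^n\le3\eta$ for all $i$. By the first property and convexity in $v$, we have $d_i^n\le4\eta$ as long as $\tilde x\ge z^n$. By (11), there is then no first time at which some $\tilde x_i$ equals $z_i^n$. So $\tilde x>z^n$ throughout the stage. For $n=0$, this inequality holds automatically by the choice of $z_{\min}$.

By the second property, a time comes when $d_i^n\le2\eta$ for all $i$. End the stage there. Then (11) gives $\tilde x>z^{n+1}$. Also $d_i^{n+1}\le3\eta$, because $F$ is nondecreasing. The next stage can therefore begin.

After the last stage some $\tilde x_i$ exceeds $\bar x$, which is impossible under quiescence. ∎

**Remark 3.2.** If the GABA feedback is frozen at a value $w$, the same proof applies with $w_-=w_+=w$, and the two bounds coincide. The condition $\rho\ge1.87$ covers the default value $2.5$ of [1] and both of its hyperexcitable examples, $2.43$ and $3.2$.

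For an isolated column with $\rho=2.43$, numerical evaluation gives a healthy threshold of about $91.2\,\mathrm{s}^{-1}$. The two bounds of Theorem 3.1 are about $86.5$ and $86.9\,\mathrm{s}^{-1}$.

In the protocol of [1], astrocytic glutamate reuptake is switched off once and for all. For this protocol we have a criterion that needs no separation of time scales. Put

$$
p_c=\inf_{k>0}\Big(\frac{kV_-}{\kappa}+b(k)\Big),\qquad b(k)=\max\big(R_k[f(\cdot,0)],R_k[f(\cdot,1)]\big).
$$

**Proposition 3.3.** Let $K$, $\rho$ and $\varepsilon>0$ be arbitrary, and let $V_i\equiv V_-$ and $U_i\equiv2$. If $p>w_++\max(p_c,P_K(1))$, every solution fires at arbitrarily large times.

*Proof.* Suppose a solution is eventually quiescent. Choose $k>0$ with $p-w_+>kV_-/\kappa+b(k)$. Convexity in $v$ gives $f(x,v)\le b(k)+kx$. By (3) and Proposition 2.2, the lower limit of the time average of each $x_i$ exceeds $V_-/\kappa$. Mean release therefore exceeds the reuptake capacity, so $g_i\to\infty$ and $v_i\to1$. Proposition 2.2 and Jensen's inequality now give $p-w_+\le P_K(1)$, a contradiction. ∎

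## 4 Unknown connectivity

The thresholds of Section 3 depend on all of $K$. Suppose that only the healthy threshold is known. The question then concerns two characteristics on the same unknown network.

For characteristics $F,G$ and $p\le\max F$, define

$$
\Lambda_{F,G}(p)=\sup_{\lambda>0}\ \min_{x:\,F(x)\ge p}\Big[\widehat G(\lambda x)-\lambda\big(F(x)-p\big)\Big].\tag{12}
$$

This compares the graph of $G$ with the dilations of the graph of $F-p$. It involves one column only. In the next theorem, $F$ and $G$ need not be concave or come from model (1).

**Theorem 4.1.** Let $F$ and $G$ be characteristics.

1. For every $p\le\max F$,
$$
\inf\{P_K[G]:P_K[F]\ge p\}=\Lambda_{F,G}(p),
$$
where the infimum runs over all networks of all sizes.
2. Every pair $(p,q)=(P_K[F],P_K[G])$ satisfies
$$
p\le\max F,\qquad q\le\max G,\qquad q\ge\Lambda_{F,G}(p),\qquad p\ge\Lambda_{G,F}(q).\tag{13}
$$
Conversely, every pair satisfying (13) is a limit of pairs of thresholds of symmetric networks whose graphs are trees.

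*Proof.* *Lower bound.* Let $x$ be a supersolution for $F$ at level $p$, and let $\lambda>0$. Then $F(x_i)\ge p$ for all $i$. Choose $y_i\le\min(\lambda x_i,\bar x)$ with $G(y_i)=\widehat G(\lambda x_i)$. We get

$$
G(y_i)-(Ky)_i\ge\widehat G(\lambda x_i)-\lambda(Kx)_i\ge\widehat G(\lambda x_i)-\lambda(F(x_i)-p).
$$

Hence $P_K[G]\ge\Lambda:=\Lambda_{F,G}(p)$. This also proves the necessity of (13).

*Sharpness.* Let $q>\Lambda$. We construct a directed path with $P_K[F]\ge p$ and $P_K[G]<q$. If $q>\max G$, an isolated column suffices.

Otherwise, let $\Omega=\{F\ge p\}$, a compact subset of $(0,\bar x]$. Choose $x_0\in\Omega$ and put $\lambda_0=\min\{y:G(y)\ge q\}/x_0$. The function $\widehat G$ is uniformly continuous on $[\lambda_0\min\Omega,\infty)$. So there is $\delta>0$ such that, on this half-line,

$$
\widehat G(y+\delta\bar x)-\widehat G(y)<q-\Lambda.
$$

Put $\lambda_n=\lambda_0+n\delta$, and let $x_{n+1}\in\Omega$ attain the minimum in (12) for $\lambda=\lambda_n$. That minimum is at most $\Lambda$, so

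$$
\widehat G(\lambda_{n+1}x_{n+1})<q+\lambda_n\big(F(x_{n+1})-p\big).\tag{14}
$$

Let column $n$ drive column $n+1$ with weight

$$
c_n=\frac{F(x_{n+1})-p}{x_n}\ge0.
$$

End the path at an index with $\lambda_n\min\Omega>\bar x$. The vector $(x_n)$ is a supersolution for $F$ at level $p$.

Suppose $(y_n)$ were a supersolution for $G$ at level $q$. Then $y_0\ge\lambda_0x_0$. If $y_n\ge\lambda_nx_n$, then (14) gives

$$
G(y_{n+1})\ge q+c_ny_n>\widehat G(\lambda_{n+1}x_{n+1}),
$$

which forces $y_{n+1}>\lambda_{n+1}x_{n+1}$. The last coordinate would exceed $\bar x$. Hence $P_K[G]<q$, and item 1 is proved.

*Realization of pairs.* Let $(p,q)$ satisfy (13), and let $\eta>0$. We have found a path $K_1$ with $P_{K_1}[F]\ge p$ and $P_{K_1}[G]<q+\eta$. Thresholds are continuous and nonincreasing in the weights, and the zero matrix has $G$-threshold $\max G\ge q$. After multiplying $K_1$ by a number in $[0,1]$, we may therefore assume

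$$
P_{K_1}[F]\ge p,\qquad q\le P_{K_1}[G]<q+\eta.
$$

Exchanging $F$ and $G$ gives a path $K_2$ with $P_{K_2}[G]\ge q$ and $p\le P_{K_2}[F]<p+\eta$. The threshold of a disjoint union is the minimum of the two thresholds. So the pair of thresholds of the union lies in $[p,p+\eta)\times[q,q+\eta)$. The union is itself a path with some zero weights. We replace these by arbitrarily small positive weights.

*Passage to trees.* Given a path with positive weights $c_n$, form a rooted tree with one level for each column, the root corresponding to the last column. Each vertex of level $n+1$ has $d$ children in level $n$, joined to it by symmetric weights $c_n/d$. For every characteristic,

$$
P_{\rm path}-\frac{\bar x\max_nc_n}{d}\le P_{\rm tree}\le P_{\rm path}.
$$

The first inequality follows by using vectors that are constant on each level. For the second, the minima over the levels of a supersolution on the tree form a supersolution on the path. Letting $d\to\infty$ completes the proof. ∎

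Comparing a solution with its multiples is a classical device for positive operators [14]. The path construction shows that no stronger conclusion is possible when the wiring is unknown.

**Corollary 4.2.** Let $p_H\le\max F_H$ and $\Lambda=\Lambda_{F_H,F_*}(p_H)$.

1. If $p<\Lambda+w_-$, the conclusion of Theorem 3.1(1) holds for every symmetric network with healthy threshold at least $p_H$.
2. If $\rho\ge1.87$ and $p>\Lambda+w_+$, then for every $\eta>0$ the conclusion of Theorem 3.1(2) holds for some symmetric tree with healthy threshold greater than $p_H-\eta$.

*Proof.* Apply Theorem 4.1(1) to $(F_H,F_*)$, pass to a tree for item 2, and use Theorem 3.1. ∎

## 5 Glutamate glial deficiency and recovery

We return to the frozen setting of Section 4 of [1], with the same feedback $v$ in all columns. A frozen GABA feedback only translates thresholds, so we set $w=0$. We call $P_K(0)$ the *baseline threshold*. We say that the threshold *recovers* if $P_K(1)\ge P_K(0)$.

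The characteristics $f_0=f(\cdot,0)$ and $f_1=f(\cdot,1)+\rho m$ do not depend on $\rho$. The threshold recovers exactly when

$$
\rho\le\rho_c(K):=\frac{P_K[f_1]-P_K[f_0]}{m}.
$$

For an isolated column, put

$$
p_0=\max f_0\approx1.637,\qquad q_0=\max f_1\approx3.003,\qquad \rho_0=\frac{q_0-p_0}{m}\approx2.438.
$$

The value $p_0$ corresponds to about $90\,\mathrm{s}^{-1}$.

To evaluate (12), we introduce

$$
\psi_\lambda(x)=f_1(\lambda x)-\lambda f_0(x),\qquad
\chi_\lambda(x)=\psi_\lambda'(x)/\lambda=f_1'(\lambda x)-f_0'(x),
$$

$$
b_\lambda=q_0-\lambda p_0,\qquad \ell(x)=f_0(x)-xf_0'(x).
$$

By concavity, $\ell$ increases with $x$ and $\chi_\lambda(x)$ decreases with $\lambda$. We need the following rounded values of these explicit functions.

| | | |
|---|---|---|
| $f_0(0.01)=-0.205$ | $f_0(0.03)=0.830$ | $\chi_{1.09}(0.03)=0.108$ |
| $f_0'(0.10)=1.52$ | $f_0'(0.11)=-0.36$ | $\chi_{1.19}(0.066)=-0.015$ |
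| $\ell(0.03)=-0.062$ | $\ell(0.066)=0.830$ | $\chi_{1.19}(0.10)=0.15$ |
| $\psi_{1.09}(0.01)-b_{1.09}=-0.098$ | $\psi_{1.19}(0.03)-b_{1.19}=0.031$ | $\chi_{1.19}(0.11)=0.06$ |

In particular, the maximizer $\xi$ of $f_0$ lies in $(0.10,0.11)$.

**Lemma 5.1.** For $\lambda\in[1.09,1.19]$ there is $x_\lambda\in(0,0.10)$, continuous in $\lambda$, such that $\psi_\lambda$ decreases strictly from $+\infty$ on $(0,x_\lambda]$ and increases strictly on $[x_\lambda,0.11]$.

*Proof.* Since $\lambda>1$, we have $\psi_\lambda(0^+)=+\infty$ and $\chi_\lambda(0^+)=-\infty$. Also $\chi_\lambda$ is positive at $0.10$ and at $0.11$. It therefore suffices to prove that $\chi_\lambda$ is strictly concave on $(0,0.11]$.

Put $y=\lambda x\le0.131$ and $h(x)=x^2E'''(x)$. Recall that $\sigma'''=\sigma'(1-6\sigma')\le1/24$, and note that $J_{xxx}(x,0)>0$. Then

$$
x^2\chi_\lambda''(x)\le\Big(\frac2y-\frac2x\Big)+\frac{2y^2}{(1-y)^3}+y^2J_{xxx}(y,1)+\big(h(x)-h(y)\big).
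$$

The first three terms are at most $-1.5$, $0.06$ and $0.87$.

For the last term, write $s=\sigma'(12.285x-\theta)$. On $(0,0.125]$ we have $s\le0.12$, and

$$
\frac{h'}{h}=\frac2x-12.285\,\sqrt{1-4s}\ \frac{12s-1}{1-6s}.
$$

The subtracted term is nonpositive if $s\le1/12$. Otherwise it is at most $12.285\sqrt{2/3}\cdot11/7<16\le2/x$. So $h$ increases on $(0,0.125]$.

On $[0.125,0.131]$ we have $0.119\le s\le0.1261$, which gives $h>8.6$. Since $h(0.11)<8.7$, we get $h(x)-h(y)<0.1$ in all cases. Hence $\chi_\lambda''<0$. ∎

**Theorem 5.2.** Let $K$ be any network, symmetric or not, with baseline threshold $p=P_K(0)\ge0$.

1. We have $\rho_c(K)\le\rho_0-0.16\,(p_0-p)$.
2. Suppose $p\le0.82$. Let $K_\leftrightarrow$ and $K_\to$ be the reciprocal pair and the one-way pair with baseline threshold $p$. Then
$$
\rho_c(K_\leftrightarrow)\le\rho_c(K)\le\rho_c(K_\to).
$$

*Proof.* Put $q=P_K[f_1]$ and let $\lambda\in[1.09,1.19]$.

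*Lower bound.* For all $x\in(0,\bar x]$,

$$
\widehat{f_1}(\lambda x)-\lambda f_0(x)\ge\psi_\lambda(x_\lambda).
$$

For $x\le0.11$ this follows from Lemma 5.1. Beyond $0.11$, the left side is increasing. Theorem 4.1 gives

$$
q-\lambda p\ge\psi_\lambda(x_\lambda).\tag{15}
$$

Take $k=f_0'(x_\lambda)=f_1'(\lambda x_\lambda)$, which is positive because $x_\lambda<\xi$. By (5), the reciprocal pair with weight $k$ has baseline threshold $\ell(x_\lambda)$ and gives equality in (15).

The tabulated values show that $x_{1.09}<0.03$ and $x_{1.19}>0.066$. Hence $\ell(x_\lambda)$ takes every value in $[0,0.82]$. Choosing $\lambda$ with $\ell(x_\lambda)=p$ proves the first inequality of item 2.

*Upper bound.* We have $\psi_\lambda(x_\lambda)<\psi_\lambda(\xi)\le b_\lambda$. So there is a unique $a_\lambda\in(0,x_\lambda)$ with $\psi_\lambda(a_\lambda)=b_\lambda$, and it is continuous in $\lambda$. For $a_\lambda\le x\le\bar x/\lambda$,

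$$
f_1(\lambda x)-\lambda\widehat{f_0}(x)\le b_\lambda.
$$

For $x\le\xi$ this follows from Lemma 5.1. For $x\ge\xi$ it follows from $\widehat{f_0}(x)=p_0$.

The function $f_1$ increases on $(0,\lambda x_\lambda]$. Thus, if $q\ge f_1(\lambda a_\lambda)$, the set $\{f_1\ge q\}$ lies in $[\lambda a_\lambda,\bar x]$. Theorem 4.1, applied to $(f_1,f_0)$ with dilation $1/\lambda$, then gives $p\ge(q-b_\lambda)/\lambda$. If instead $q<f_1(\lambda a_\lambda)=\lambda f_0(a_\lambda)+b_\lambda$, the same inequality holds whenever $p\ge f_0(a_\lambda)$. Therefore

$$
q-\lambda p\le b_\lambda\qquad\text{whenever }p\ge f_0(a_\lambda).\tag{16}
$$

Take $c=(p_0-f_0(a_\lambda))/a_\lambda$. Then $f_1(\lambda a_\lambda)+c\lambda a_\lambda=q_0$. By (6), the one-way pair with weight $c$ has thresholds $f_0(a_\lambda)$ and $f_1(\lambda a_\lambda)$. It gives equality in (16).

The tabulated values show that $a_{1.09}<0.01$ and $a_{1.19}>0.03$. Hence $f_0(a_\lambda)$ takes every value in $[0,0.82]$, which proves the second inequality of item 2.

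Finally, (16) with $\lambda=1.09$ applies to every $p\ge0$. It reads $q-p\le q_0-p_0-0.09(p_0-p)$. Dividing by $m=0.56$ proves item 1. ∎

Numerical evaluation of these bounds gives the following intervals, rounded to two decimals. Up to $45\,\mathrm{s}^{-1}$, both endpoints are attained by two columns. At $60$ and $75\,\mathrm{s}^{-1}$ we list the bounds (15) and (16), which Theorem 4.1 may improve.

| baseline threshold ($\mathrm{s}^{-1}$) | 0 | 15 | 30 | 45 | 60 | 75 | isolated column |
|---|---|---|---|---|---|---|---|
| lower bound on $\rho_c$ | 1.94 | 1.99 | 2.06 | 2.15 | 2.24 | 2.33 | 2.44 |
| upper bound on $\rho_c$ | 2.05 | 2.09 | 2.13 | 2.19 | 2.26 | 2.35 | 2.44 |

At each tabulated level, the baseline threshold fixes $\rho_c$ to within $\pm0.06$, whatever the size and wiring of the network.

The value $\rho=2.43$, used in [1] to illustrate recovery, lies just below $\rho_0$. By item 1, it gives no recovery in any network whose baseline threshold is nonnegative and at least $4\,\mathrm{s}^{-1}$ below that of the isolated column.

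## 6 Conclusion and Discussion

Two infinite families of problems have been reduced to calculations on one column. Under the assumptions of Theorem 3.1, all histories of astrocyte deficiency are summarized by the characteristic $F_*$. All wirings compatible with a given threshold are summarized by formula (12). Corollary 4.2 combines the two reductions into the best wiring-independent safety margin, up to the GABA term.

The most harmful glutamate level has a physiological signature. Since $f_v=m\,(41.58\,I(1-I)-\rho)$, additional glutamate lowers the input needed to sustain a given rate exactly while the interneuron rate satisfies $I(1-I)<\rho/41.58$. This critical interneuron rate does not depend on the network. Interneuron firing drives GABA release, which supports the suggestion of [1] to use GABA as an experimental marker of recovery.

In the frozen setting, a single column overestimates the range of gain ratios that permit recovery. Replacing a network by one effective coupling strength, in the spirit of [7], errs in the other direction when that strength is calibrated on the baseline threshold. In the range of Theorem 5.2(2), it gives exactly the worst case.

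Several questions remain. We have not shown that the value $\varepsilon=0.01$ is small enough for Theorem 3.1. Its first item uses symmetry to exclude Hopf bifurcations of the resting state, and we do not claim it for directed networks. The input is constant, so noise-induced spikes below threshold are not covered. Finally, the results concern the loss of quiescence and the recovery of the threshold. They do not assume a saddle-node on an invariant circle, and they do not describe the spikes or the return to rest.
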